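# How Fast Can an Adaptive Independent Metropolis-Hastings Sampler Learn from Its Own Draws?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive independent Metropolis-Hastings samplers fit their proposal to past draws. We determine, up to constant factors, how well this can be done. The target lies in a known class of densities that are bounded above and away from zero, and the adaptation does not see values of the target. The cost of $n$ iterations is the expected number of rejections plus the expected accumulated $L^1$ error of the proposals. For the hardest class of $N$ targets, with $n$ large and $n^2\le N\le e^n$, the optimal cost is of order $n^{1/3}(\log N)^{2/3}$. It falls to $\log N$ if the rejected candidates are also kept. For mixtures of normals truncated to a cube, with a fixed number of components and a compact convex parameter set, the draws alone give the optimal order $\log n$. For $s$-Hölder densities on a $d$-dimensional cube they give the optimal order $n^{d/(s+d)}$. The corresponding benchmarks for independent draws from the target are $\sqrt{n\log N}$, at least $\sqrt n$, and $n^{(s+d)/(2s+d)}$. The gain comes from the repeated values in the chain.

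## 1 Introduction

An independent Metropolis-Hastings sampler is efficient when its proposal is close to the target. Giordani and Kohn (2008) obtain such a proposal by repeatedly fitting a mixture of normals to the history of the draws. Their theory covers general rules based on past draws, subject to domination and diminishing adaptation. They single out the ability to approximate the target as a main quality of an adaptive scheme. Our article asks how far that ability can be improved by any rule that uses the same information.

One might expect the limit to be set by density estimation from independent observations. The draws are correlated, and each rejection repeats a value. Repeats inflate the variance of kernel estimators (Sköld and Roberts 2003). They also create the degenerate clusters that lead Giordani and Kohn to avoid the EM algorithm. We show that, when the repeats are used properly, the chain can learn much faster than an independent sample permits. We give matching upper and lower bounds for three kinds of target class, all bounded above and away from zero.

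Most theory for adaptive independence samplers concerns convergence to the target; see Andrieu and Moulines (2006), Holden et al. (2009), Maire et al. (2019) and Brofos et al. (2022). Two other lines of work are closer to our question. Liu et al. (2024) construct a control variate, with a correction supported on rejections, that estimates an expectation better than independent sampling when the proposal is near the target. Their estimator uses the rejected candidates, and our bound for samplers that keep the candidates exploits the same effect. Achddou et al. (2019) study adaptive rejection sampling with exact values of the target. For smoothness $s\le1$ they find the minimax number of rejections, $n^{1-s/d}$, up to logarithmic factors. We know of no earlier minimax rates for adaptation based on the draws alone.

Our argument has three main parts. The first is a formula that recovers the target from the intensity of the repeated values. The second is a stability bound for this formula, which weakens only on a small set where the proposal is too heavy. The third is a family of targets that hides its differences on such a set. The last two parts give the same exponent $1/3$.

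## 2 Learning from draws and learning from candidates

Let $(\mathcal Z,\mu)$ be an atomless standard probability space. Densities and unmarked integrals are with respect to $\mu$, which is Lebesgue measure when $\mathcal Z$ is a unit cube. We write $q(B)=\int_Bq$. The target $\pi$ belongs to a known class $\mathcal F$ whose members satisfy

$$K^{-1}\le\pi(z)\le K\qquad\text{for all }z, \tag{1}$$

where $K\ge2$. If $\mu$ is the defensive distribution of Giordani and Kohn, the upper bound is their domination condition on the target. Example 2 shows that the lower bound cannot be dropped.

The chain starts from a fixed point $Z_0$. At step $t\ge0$ the sampler chooses a density $q_t$ and generates a candidate $Y_{t+1}$ from it. With $q=q_t$, it sets $Z_{t+1}=Y_{t+1}$ with probability $\alpha(Z_t,Y_{t+1})$, where

$$\alpha(x,y)=\min\left\{1,\frac{\pi(y)q(x)}{\pi(x)q(y)}\right\}.$$

Otherwise $Z_{t+1}=Z_t$. The rejection probability at $x$ is $r(x)=1-\int\alpha(x,y)q(y)\,\mu(dy)$.

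We call a sampler *draw-based* if $q_t$ is a measurable function of $Z_0,\dots,Z_t$ and independent auxiliary randomness. We call it *candidate-based* if $q_t$ may also depend on $Y_1,\dots,Y_t$. In both cases $\pi$ enters only through the accept/reject step. No restriction is placed on the form of $q_t$, on when it is updated, or on computation.

The cost of $n$ iterations is

$$R_n(\pi)=E\sum_{t=0}^{n-1}\Big(1\{Z_{t+1}=Z_t\}+\|q_t-\pi\|_1\Big). \tag{2}$$

The second term is needed because a sampler could avoid rejections by proposing only near its current state.

The total variation distance between $\pi$ and the conditional law of $Z_{t+1}$ is $\int(\pi-q_t\alpha(Z_t,\cdot))_+$. This lies between the maximum and the sum of $r(Z_t)$ and $\|q_t-\pi\|_1/2$. Hence $R_n$ is within a factor of three of the expected sum of these distances. In particular, $Z_1,\dots,Z_n$ can be coupled with an independent sample from $\pi$ so that the expected number of disagreements is at most $R_n(\pi)$.

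Let $R_n^{\rm dr}(\mathcal F)$ and $R_n^{\rm ca}(\mathcal F)$ be the infima of $\sup_{\pi\in\mathcal F}R_n(\pi)$ over draw-based and candidate-based samplers. Clearly $R_n^{\rm ca}\le R_n^{\rm dr}$.

**Example 1.** Let $\pi_\theta$ equal $1+\theta$ on $[0,1/2]$ and $1-\theta$ on $(1/2,1]$, with $|\theta|\le1/2$. Independent draws estimate $\theta$ with error of order $n^{-1/2}$. Now propose from $\pi_{\hat\theta}$. A repeat in the left half proves that $\theta>\hat\theta$, and a repeat in the right half proves that $\theta<\hat\theta$. Bisection gives $|\theta-\hat\theta|\le2^{-k}$ after $k$ repeats. The expected number of rejections is therefore at most $\log_2n+O(1)$.

## 3 Optimal rates for adaptive sampling

This section states the results. The upper bounds are proved in Appendix 1 and the lower bounds in Appendix 2.

**Theorem 1.**

(a) *If $\mathcal F$ has $N$ members satisfying (1), and $2\le N\le e^n$, then*

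$$R_n^{\rm dr}(\mathcal F)\le Cn^{1/3}(\log N)^{2/3},\qquad R_n^{\rm ca}(\mathcal F)\le C\log N,$$

*where $C$ depends only on $K$.*

(b) *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^2\le N\le e^n$, some classes $\mathcal F$ and $\mathcal F'$ of at most $N$ densities on $[0,1]$ satisfy (1) with $K=2$ and*

$$R_n^{\rm dr}(\mathcal F)\ge cn^{1/3}(\log N)^{2/3},\qquad R_n^{\rm ca}(\mathcal F')\ge c\log N.$$

Taking $N=n^2$ shows that discarding the rejected candidates can raise the optimal cost from $O(\log n)$ to more than a multiple of $n^{1/3}$. For the next two classes, discarding them loses only a constant factor.

**Theorem 2.** *Let $\mathcal Z=[0,1]^d$ and $\mathcal F=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space. Suppose that $\pi_\theta(z)$ is positive and real analytic in a neighbourhood of $\mathcal Z\times\Theta$. Then one draw-based sampler, with all its proposals in $\mathcal F$, satisfies*

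$$\sup_{\pi\in\mathcal F}R_n(\pi)\le C\log n\qquad\text{for all }n\ge2.$$

*If $\Theta$ is convex and $\mathcal F$ has more than one member, then $R_n^{\rm ca}(\mathcal F)\ge c\log n$. The positive constants depend on the family.*

Theorem 2 covers mixtures of a fixed number of normals truncated to the cube. The weights may range over the simplex, the means over a closed ball, and the covariance eigenvalues over a compact interval in $(0,\infty)$. Components may coincide or have weight zero.

**Theorem 3.** *Let $s>0$ and $K,L\ge2$. Let $\mathcal F$ consist of the densities on $[0,1]^d$ that satisfy (1) and have Hölder norm of order $s$ at most $L$. Then, for $n\ge2$,*

$$cn^{d/(s+d)}\le R_n^{\rm ca}(\mathcal F)\le R_n^{\rm dr}(\mathcal F)\le Cn^{d/(s+d)},$$

*where the positive constants depend on $s,d,K,L$.*

The average of $q_0,\dots,q_{n-1}$ estimates $\pi$ with expected $L^1$ error at most $R_n/n$. The natural benchmark is therefore $n$ times the minimax $L^1$ error from $n$ independent draws. Table 1 makes this comparison; its benchmark column is classical (Devroye and Lugosi 2001; Tsybakov 2009).

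| Class | Independent draws | Draw-based | Candidate-based |
|---|---|---|---|
| Hardest class of $N$ densities | $\sqrt{n\log N}$ | $n^{1/3}(\log N)^{2/3}$ | $\log N$ |
| Truncated normal mixtures | at least $\sqrt n$ | $\log n$ | $\log n$ |
| Hölder densities | $n^{(s+d)/(2s+d)}$ | $n^{d/(s+d)}$ | $n^{d/(s+d)}$ |

*Table 1: Orders of magnitude under the assumptions of Theorems 1 to 3.*

## 4 Construction of the sampling schemes

### 4.1 Weighting by the likelihood of the chain

The sampler for Theorems 1 and 2 scores each possible target by the likelihood of the observed transitions. Let $p_f^q(x,o)$ be the density of the outcome $o$ of one step from $x$, with target $f$ and proposal $q$.

For a draw-based sampler the outcome is the next state. With respect to $\mu+\delta_x$, its density is $q(y)\alpha(x,y)$ at $y\ne x$ and $r(x)$ at $x$. For a candidate-based sampler the outcome is the candidate and the decision. Its density is $q\alpha$ or $q(1-\alpha)$ on two copies of $\mu$. In both cases the dominating measure has mass two.

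Choose a countable list of densities $f_i\in\mathcal F$, tolerances $\epsilon_i\in[0,1]$ and prior probabilities $\lambda_i>0$. Put $\nu_{-1}=\nu_0=\lambda$. Step $t$ is as follows.

1. Draw $J_t$ from $\nu_{t-1}$ and set $q_t=f_{J_t}$.
2. Make one Metropolis-Hastings step and record its outcome $O_{t+1}$.
3. Set $\nu_{t+1}(i)\propto\nu_t(i)\ell_t(i)$, where
$$\ell_t(i)=e^{-2\epsilon_i}\big\{p_{f_i}^{q_t}(Z_t,O_{t+1})+\epsilon_i\big\}^{1/2}.$$

As in Giordani and Kohn, $q_t$ uses the draws only up to $Z_{t-1}$. The scheme is a form of Thompson (1933) sampling, with the square-root likelihood of Walker and Hjort (2001). Bounding its cost by the information it collects follows an idea of Russo and Van Roy (2016). Lemma 2 supplies the inequality that makes this possible here.

### 4.2 Adding the repeats to the proposal

Giordani and Kohn observe that a mixture can add a component at a value that causes rejections. The sampler for Theorem 3 makes a similar correction. It first lowers the proposal slightly on one region, so that the density of the repeats there is close to $\pi-q$.

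The scheme uses small constants $\eta_0$ and $c_1$, a large constant $C_1$, and a large power $M$ of $2^d$. Divide $\mathcal Z$ into $M$ equal subcubes. Put $\eta_k=2^{-k}\eta_0$, and let $k_*$ be the least $k$ with $2^{-k}\le n^{-s/(s+d)}$.

Let $h_k$ be the largest power of $1/2$ not exceeding $c_1\eta_k^{1/s}$. The dyadic cubes of side $h_k$ are the *cells* of stage $k$. Let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree at most $s$ on each cell. It acts on finite measures through an orthonormal basis.

1. Run $\lceil C_1\log n\rceil$ steps with the uniform proposal. Apply $\Pi_0$ to the empirical distribution and truncate the result to $[K^{-1},K]$. Call this $f_0$.

2. For $k=0,\dots,k_*-1$, and for each of the $M$ subcubes $S$, run
$$m_k=\left\lceil \frac{C_1(k_*-k)}{\eta_kh_k^d}\right\rceil$$
pairs of steps with proposal $q\propto f_k(1-8K\eta_k1_S)$. A pair *marks* $y$ if its first step accepts $y$ and its second step rejects. Let $\hat\nu$ put mass $1/m_k$ on each mark. On $S$, define $f_{k+1}$ as $\Pi_k(q+\hat\nu)$ truncated to $[f_k-\eta_k,f_k+\eta_k]$.

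3. Use $q\propto f_{k_*}$ for any remaining steps.

## 5 Discussion

The exponent in Theorem 1 has a simple informal explanation. Suppose that the target lies below the proposal by a factor $1-\eta$ on an unknown set of measure $a$. The cost per step is about $\delta=\eta a$. Rejections are caused by candidates inside the set, but the repeats occur outside it. A draw-based sampler must therefore find the set from a shortage of repeats or from a shortage of visits.

These two sources give information of order $\delta a$ and $\delta^2/a$ per step. Their sum is smallest when $a=\sqrt\delta$. Setting $n\delta^{3/2}=\log N$ then gives the cost $n\delta=n^{1/3}(\log N)^{2/3}$. A rejected candidate, by contrast, points directly into the set.

The next example shows that domination alone is not enough for Theorem 1(a).

**Example 2.** Divide $(1/2,1]$ into $N=\lceil\sqrt n\rceil$ equal intervals $A_i$. Let $\pi_i$ be uniform on $[0,1/2]\cup A_i$, and start in $[0,1/2]$. Until a candidate falls in $A_i$, the run under $\pi_i$ agrees with the run whose target is uniform on $[0,1/2]$.

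If candidates in the latter run hit at least half of the intervals, then a fixed fraction of the $\pi_i$ incur at least $cN$ rejections. Otherwise half of the $\pi_i$ share the same proposals throughout. Since these targets are $2/(N+1)$ apart in $L^1$, their average cost is at least $cn/N$. Thus $R_n^{\rm ca}\ge c\sqrt n$ for large $n$, although $\pi_i\le2$ and $\log N=O(\log n)$.

Our bounds concern iterations rather than computing time. The sampler in section 4.1 carries a weight for every member of its list and is not meant as a fast algorithm. The constants may grow quickly with the dimension. Rules that use numerical values of the target, including acceptance probabilities, are outside the scope of the lower bounds.

## 6 Conclusion

For known classes of targets bounded above and away from zero, an independent sample is not the limit on what an adaptive chain can learn from its draws. Repeated values give logarithmic cost for compact families of truncated normal mixtures, and they improve the classical exponent for smooth densities. For general finite classes the worst-case order is $n^{1/3}(\log N)^{2/3}$ in the range of Theorem 1. No change of estimator or updating schedule improves on this, but keeping the rejected candidates does.

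## Appendix 1: Proofs of the upper bounds

In Lemmas 1 to 4, the densities $q,\pi,f$ satisfy (1), and $c,C$ are positive constants that depend only on $K$. Put $w=\pi/q$ and

$$\psi(x)=w(x)r(x)=\int\big(w(x)-w(y)\big)_+q(y)\,\mu(dy).$$

Thus $q\psi=\pi r$ is the stationary intensity of the repeats. We use the bounds

$$K^{-2}\pi(y)\le q(y)\alpha(x,y)\le K,\qquad \int\pi r\le\|q-\pi\|_1. \tag{3}$$

The second follows from $\int q\psi=\frac12\iint|w(x)-w(y)|q(x)q(y)\le\int|w-1|q$.

**Lemma 1.** *Let $S_v=\{\psi\le v\}$. Then $q(S_v)>0$ for $v>0$, and for almost every $x$,*

$$w(x)=1+\int_0^\infty\left(1-\frac{1_{S_v}(x)}{q(S_v)}\right)dv.$$

**Proof.** Let $u_0$ be the essential infimum of $w$, and put $G(u)=q(w\le u)$ and $\Psi(u)=\int(u-w)_+q$. For $u\ge u_0$ we have $\Psi(u)=\int_{u_0}^uG(u')\,du'$. This increases strictly from zero and equals $u-1$ for large $u$.

Since $\psi=\Psi(w)$, we have $S_{\Psi(u)}=\{w\le u\}$ for $u>u_0$. The substitution $v=\Psi(u)$ turns the integral in the lemma into

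$$\int_{u_0}^\infty\big(G(u)-1\{w(x)\le u\}\big)\,du=w(x)-1,$$

whenever $w(x)\ge u_0$. ∎

Define

$$H_q(x;f)=\int\Big(\sqrt{p_\pi^q(x,o)}-\sqrt{p_f^q(x,o)}\Big)^2do,\qquad D_q(f)=\int H_q(x;f)\,\mu(dx),$$

where $do$ is the dominating measure of section 4.1.

**Lemma 2.** *In the draw-based case put $D=D_q(f)$ and $\delta=\|q-\pi\|_1$. For each $a\in(0,1]$ there is a set $B$ with $q(B)\le a$ such that*

$$\int_B|\pi-f|\le C\sqrt{aD},\qquad \int_{B^c}|\pi-f|\le C\left(\frac Da+\sqrt{\frac{\delta D}a}\right).$$

**Proof.** A prime denotes a quantity computed with target $f$. Let $P,P'$ be the transition kernels, and let $\mathsf h$ be the $L^2$ distance between square roots of densities.

By (3), $P'$ is a mixture of independent sampling from $f$, with weight $K^{-2}$, and a kernel that preserves $f$. Convexity of $\mathsf h^2$ and its contraction under kernels give

$$\mathsf h^2(\pi P',f)\le(1-K^{-2})\mathsf h^2(\pi,f),\qquad \mathsf h^2(\pi P,\pi P')\le KD.$$

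Since $\pi P=\pi$, the triangle inequality gives $\mathsf h^2(\pi,f)\le CD$. Hence $\|\pi-f\|_2^2\le CD$, and the first bound holds for every $B$ with $q(B)\le a$. With $g=|\sqrt\psi-\sqrt{\psi'}|$, we also obtain

$$I:=\int g^2q=\int\big(\sqrt{\pi r}-\sqrt{fr'}\big)^2\le2KD+2\mathsf h^2(\pi,f)\le CD.$$

Put $m=\min(\psi,\psi')$ and $U(v)=q(m\le v)=q(S_v\cup S_v')$. Let $v_0=\inf\{v\ge0:U(v)\ge a\}$ and $B=\{m<v_0\}$. Then $q(B)\le a$.

For $v<v_0$, both $S_v$ and $S_v'$ lie in $B$. Lemma 1 therefore gives

$$\int_{B^c}|\pi-f|\le\int_{v_0}^\infty\big\|q(\cdot\mid S_v)-q(\cdot\mid S_v')\big\|_1\,dv\le2\int_{v_0}^\infty\frac{q(S_v\triangle S_v')}{U(v)}\,dv.$$

The last step holds because the minimum of the two conditional densities has mass at least $q(S_v\cap S_v')/U(v)$.

A point $x$ lies in $S_v\triangle S_v'$ only for $v$ between $\psi(x)$ and $\psi'(x)$. For such $v\ge v_0$ we have $U(v)\ge V(x)$, where $V=\max\{a,U(m)\}$. Since $|\psi-\psi'|=g^2+2g\sqrt m$,

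$$\int_{B^c}|\pi-f|\le2\int\frac{|\psi-\psi'|}Vq\le\frac{2I}a+4\sqrt I\left(\int mV^{-2}q\right)^{1/2}.$$

Now $V^{-2}$ is a nonincreasing function of $m$, and $q(U(m)\le u)\le u$. Chebyshev's association inequality and (3) give

$$\int mV^{-2}q\le\int mq\int V^{-2}q\le\delta\int_0^1\frac{du}{\max(a,u)^2}\le\frac{2\delta}a.$$

The second bound follows. ∎

**Lemma 3.** *In the candidate-based case, with $D=D_q(f)$ and $\delta=\|q-\pi\|_1$,*

$$\|\pi-f\|_1\le C\big(D+\sqrt{\delta D}\big).$$

**Proof.** With $g=|\sqrt{1-\alpha}-\sqrt{1-\alpha'}|$ we have $|\alpha-\alpha'|\le g^2+2g\sqrt{1-\alpha}$. Also $\iint g^2\le KD$ and, by (3), $\iint(1-\alpha)\le K^2\delta$. Hence $\iint|\alpha-\alpha'|\le C(D+\sqrt{\delta D})$.

All acceptance probabilities are at least $K^{-4}$, and $\alpha(x,y)/\alpha(y,x)=w(y)/w(x)$. It follows that

$$|\pi(y)f(x)-f(y)\pi(x)|\le C\big\{|\alpha-\alpha'|(x,y)+|\alpha-\alpha'|(y,x)\big\}.$$

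The double integral of the left side is at least $\|\pi-f\|_1$. ∎

**Lemma 4.** *Consider either version of the sampler in section 4.1. Suppose that $\|f_k-\pi\|_\infty\le\epsilon_k$ for some $k$, and put*

$$\Gamma=1+n\epsilon_k+\log(1/\lambda_k),\qquad \Delta=\sum_{t<n}E\sum_i\nu_t(i)\|f_i-\pi\|_1.$$

*Then*

$$\sum_{t<n}E\sum_{i,j}\nu_t(i)\nu_t(j)D_{f_j}(f_i)\le C\Gamma,\qquad R_n(\pi)\le C(1+\Delta).$$

**Proof.** At step $t$, condition on the past and on $J_t$. Write $p=p_\pi^{q_t}(Z_t,\cdot)$ and $s_i=p_{f_i}^{q_t}(Z_t,\cdot)+\epsilon_i$, so that $\int s_i\,do=1+2\epsilon_i$. Put $p_t=p(O_{t+1})$ and $W_t=\sum_i\nu_t(i)\ell_t(i)/\sqrt{p_t}$. The normalizing constants telescope, so

$$\prod_{t=0}^nW_t\ge\lambda_k\prod_{t=0}^n\frac{\ell_t(k)}{\sqrt{p_t}}.$$

If $\epsilon_k=0$, then $s_k=p$. Otherwise $|p-s_k|\le C\epsilon_k$ and $s_k\ge\epsilon_k$, so

$$\int p\log(p/s_k)\,do\le\int\frac{(p-s_k)^2}{s_k}\,do\le C\epsilon_k.$$

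In both cases $\sum_{t=0}^nE(-\log W_t)\le C\Gamma$.

For every $i$, the triangle inequality gives $\int(\sqrt p-\sqrt{s_i})^2do\ge H_{q_t}(Z_t;f_i)/2-2\epsilon_i$. Therefore

$$e^{-2\epsilon_i}\int\sqrt{ps_i}\,do\le e^{-2\epsilon_i}\left(1+2\epsilon_i-\tfrac14H_{q_t}(Z_t;f_i)\right)\le1-cH_{q_t}(Z_t;f_i).$$

Using $-\log W_t\ge1-W_t$, we obtain

$$\sum_{t=0}^nE\sum_i\nu_t(i)H_{q_t}(Z_t;f_i)\le C\Gamma. \tag{4}$$

By (3), an accepted move at step $t$ has conditional density between $K^{-3}$ and $K$. After such a move all the $\ell_t(i)$ lie in $[c,C]$, so $\nu_{t+1}\ge c\nu_t$. Moreover, $J_{t+1}$ has law $\nu_t$ and is conditionally independent of the move. Term $t+1$ of (4) is thus at least $cE\sum_{i,j}\nu_t(i)\nu_t(j)D_{f_j}(f_i)$. This proves the first inequality.

The same independence and (3) show that step $t$ accepts and step $t+1$ rejects with probability at most $K^2E\sum_j\nu_t(j)\|f_j-\pi\|_1$. The expected number of runs of rejections is therefore at most $1+K^2\Delta$. Every step accepts with conditional probability at least $K^{-2}$, so each run has conditional expected length at most $K^2$. Finally, $\sum_{t<n}E\|q_t-\pi\|_1\le2+\Delta$. ∎

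**Proof of Theorem 1(a).** List the members of $\mathcal F$ with $\epsilon_i=0$ and $\lambda_i=1/N$, so that $\Gamma=1+\log N$. Apply Lemma 2 with $q=f_j$ and $f=f_i$. Multiply by $\nu_t(i)\nu_t(j)$, sum over $i,j$ and $t<n$, and take expectations. Lemma 4 and the Cauchy-Schwarz inequality give

$$\Delta\le C\big(\Gamma/a+\sqrt{\Delta\Gamma/a}+\sqrt{an\Gamma}\big). \tag{5}$$

Hence $\Delta\le C(\Gamma/a+\sqrt{an\Gamma})$. The choice $a=\min\{1,(\Gamma/n)^{1/3}\}$ gives the first bound. In the candidate-based case Lemma 3 gives $\Delta\le C(\Gamma+\sqrt{\Delta\Gamma})$, so $\Delta\le C\Gamma$. ∎

The next lemma is a version of an inequality of Fefferman and Narasimhan (1995). We include a proof for completeness.

**Lemma 5.** *For a family as in Theorem 2 there is $A\ge1$ such that $\|\pi-f\|_\infty\le A\|\pi-f\|_1$ for all $\pi,f\in\mathcal F$.*

**Proof.** Put $u=(\theta,\theta')$ and $F(z,u)=\pi_\theta(z)-\pi_{\theta'}(z)$. If the claim fails, there is a convergent sequence $(z_j,u_j)$ with $|F(z_j,u_j)|>j\|F(\cdot,u_j)\|_1$. Move its limit to the origin and write $F=\sum_\beta a_\beta(u)z^\beta$.

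The ring of convergent power series in $(z,u)$ is local and Noetherian. The ideal generated by the $a_\beta$ is therefore generated by those with $\beta$ in a finite set $\mathcal B$. Modulo every power of the maximal ideal, $F$ belongs to this ideal. By Krull's intersection theorem it belongs to the ideal itself. On a small complex polydisc we thus have

$$|F(z,u)|\le Cb(u),\qquad b(u)=\max_{\beta\in\mathcal B}|a_\beta(u)|.$$

For large $j$, $b(u_j)>0$. By Montel's theorem a subsequence of $F(\cdot,u_j)/b(u_j)$ converges locally uniformly on the polydisc. The limit has a Taylor coefficient of modulus one. But the $L^1(\mathcal Z)$ norms of these functions are at most $C/j$. The limit therefore vanishes on an open subset of $\mathbb R^d$, and hence identically, which is a contradiction. ∎

**Proof of the upper bound in Theorem 2.** Take $a=1/(2AK)$ in Lemma 2. By Lemma 5, $\int_B|\pi-f|\le\|\pi-f\|_1/2$. The last term of (5) can then be omitted, and $R_n(\pi)\le C\Gamma$ with $C$ depending on the family.

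The map $\theta\mapsto\pi_\theta$ is Lipschitz in the supremum norm. For each $j\ge1$, $\mathcal F$ therefore has a $2^{-j}$-net with at most $C^j$ members. Give these members tolerance $2^{-j}$ and divide prior mass $2^{-j}$ equally among them. Taking $j=\lceil\log_2n\rceil$ gives $\Gamma\le C\log n$. ∎

**Proof of the upper bound in Theorem 3.** Constants may now depend on $s,d,K,L$. We use two standard facts about polynomial approximation. On each cell, $\Pi_k$ has bounded norm as an operator on $L^\infty$, and $\|\Pi_k\pi-\pi\|_\infty\le Ch_k^s$. We take $\eta_0\le1/(16K)$, so that every $f_k\ge1/(2K)$ and all proposals are bounded above and away from zero.

*Initialization.* By (3), the initial chain satisfies a Doeblin condition. The Poisson equation for each basis function of $\Pi_0$ therefore has a bounded solution. Azuma's inequality for the associated martingales shows that, for large $C_1$, $\|f_0-\pi\|_\infty\le\eta_0$ except with probability $C/n$. The exceptional event adds $O(1)$ to the cost, and we condition on its complement.

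*Good cells.* Put $G_0=\mathcal Z$. Let $G_{k+1}$ be the union of the stage $k$ cells in $G_k$ on which $|f_{k+1}-\pi|\le\eta_{k+1}$. The truncation in the algorithm gives $|f_k-\pi|\le3\eta_j$ on $G_j$ for all $k\ge j$. Define

$$b_k=3\sum_{j<k}\eta_j\,\mu(G_j\setminus G_{j+1}).$$

Then $b_k$ bounds both $\int_{G_k^c}|f_k-\pi|$ and $\eta_k\mu(G_k^c)$, and

$$\|f_k-\pi\|_1\le b_j+3\eta_j\qquad(j\le k). \tag{6}$$

*One stage.* Write $\eta=\eta_k$ and suppose that $b_k\le\eta/M$. Fix a subcube $S$. The normalizing constant of its proposal is $1+O(\eta)$, so $|w-1|\le C(\eta+|f_k-\pi|)$ everywhere.

On $G_k$ we have $|\pi/f_k-1|\le2K\eta$. Since $(1-2K\eta)/(1-8K\eta)\ge1+2K\eta$, it follows that $w(x)\ge w(y)$ for $x\in S\cap G_k$ and $y\in G_k\setminus S$. Consider the identity

$$\pi(x)r(x)=\pi(x)-q(x)+q(x)\int\big(w(y)-w(x)\big)_+q(y)\,\mu(dy).$$

For $x\in S\cap G_k$, only $y\in S\cup G_k^c$ contributes to the last term. That term is therefore at most $C\eta/M$.

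A pair starting from $x$ marks $y$ with density $q(y)\alpha(x,y)r(y)$. Uniformly in $x$, this equals $\pi(y)r(y)(1+O(\eta_0))$. On $S\cap G_k$, the conditional density of a mark is thus at most $C\eta$, and it is within $C\eta(M^{-1}+\eta_0)$ of $\pi-q$. These constants do not depend on $M$ or $\eta_0$.

Let $\bar\nu$ be the average of the $m_k$ conditional densities. Choose $M$ large, then $\eta_0$ and $c_1$ small. We can ensure that the cells refine the subcubes and that

$$|\Pi_k(q+\bar\nu)-\pi|\le Ch_k^s+C\eta(M^{-1}+\eta_0)\le\eta/4\qquad\text{on }S\cap G_k.$$

Take a cell in $S\cap G_k$ and an orthonormal basis polynomial $\varphi$ on it, so that $|\varphi|\le Ch_k^{-d/2}$. The quantity $m_kh_k^{d/2}\int\varphi\,d(\hat\nu-\bar\nu)$ is a martingale sum with bounded increments and total conditional variance at most $Cm_k\eta h_k^d$.

By Freedman (1975), a martingale sum with increments bounded by $b$ and total conditional variance at most $v$ exceeds $u$ in modulus with probability at most $2\exp\{-u^2/(2v+2bu)\}$. Take $u=cm_k\eta h_k^d$ with $c$ small. For large $C_1$, the probability that $|\Pi_k(\hat\nu-\bar\nu)|$ exceeds $\eta/4$ somewhere on the cell is at most

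$$C\exp(-c'm_k\eta h_k^d)\le8^{k-k_*}.$$

Truncation does not increase the error on $G_k$. Hence, when $b_k\le\eta_k/M$, the conditional expectation of $\mu(G_k\setminus G_{k+1})$ is at most $8^{k-k_*}$.

*All stages.* Let $\sigma$ be the first $k\le k_*$ with $b_k>\eta_k/M$, or infinity if there is none. The preceding bound gives

$$E\big[b_k1\{\sigma\ge k\}\big]\le3\sum_{j<k}\eta_j8^{j-k_*}\le\eta_k8^{k-k_*}.$$

By Markov's inequality, $\Pr(\sigma=k)\le M8^{k-k_*}$. Applying (6) with $j=\min(\sigma,k)$,

$$E\|f_k-\pi\|_1\le4\eta_k+(1+3M)\sum_{j\le k}\eta_j8^{j-k_*}\le C\eta_k.$$

The argument on runs in Lemma 4 shows that $l$ steps with one of these proposals cost at most $C(1+l\|q-\pi\|_1)$. Stage $k$ therefore costs at most $Cm_k\eta_k\le C(k_*-k)\eta_k^{-d/s}$. Summing,

$$R_n(\pi)\le C\big(\log n+\eta_{k_*}^{-d/s}+n\eta_{k_*}\big)\le Cn^{d/(s+d)}.$$

If time $n$ is reached before the stages finish, the cost is only smaller. ∎

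## Appendix 2: Proofs of the lower bounds

**Proof of the draw-based bound in Theorem 1(b).** All constants in this proof are absolute. Let $0<a\le1/4$. Choose sets $A_1,\dots,A_N\subset[0,1]$ that are independent under Lebesgue measure and have measure $a$. Put

$$\chi_i=1_{A_i},\qquad \pi_i=\frac{1-a\chi_i}{1-a^2}.$$

Then $3/4\le\pi_i\le16/15$, and $\|\pi_i-\pi_j\|_1=2a^2/(1+a)\ge a^2$ for $i\ne j$.

We bound the average cost $\bar R=N^{-1}\sum_iR_n(\pi_i)$ from below. By conditioning on the auxiliary randomness, we may assume that the adaptation rule is deterministic. Write $P_i$ and $E_i$ for probability and expectation under $\pi_i$, and put $\bar EX_i=N^{-1}\sum_iE_iX_i$.

*Step 1. A reference transition.* Fix the state $x$ and the proposal $q$. Let $G=\{q\le2\}$ and $\tau=q(G^c)$. Since $q-\pi_i\ge q/3$ on $G^c$, we have $\tau\le3\|q-\pi_i\|_1$ for every $i$. Define

$$u(y)=\min\{q(y),q(x)\},\qquad e(y)=u(y)-\min\{q(y),(1-a)q(x)\}.$$

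Then $0\le e\le au\le aq$. Put $r_0=1-\int u\ge0$.

Under $\pi_i$, let $p_i$ be the density of an accepted move and $r_i$ the rejection probability. If $x\notin A_i$, then $p_i=u-e\chi_i$. If $x\in A_i$, then $u\le p_i\le u/(1-a)$.

Let $\beta=a$ on $G$ and $\beta=1$ on $G^c$. The reference transition moves with density $\bar p=u-e\beta$ and stays at $x$ with probability $\bar r=r_0+\int e\beta$. It does not depend on $i$, and

$$\bar p/2\le p_i\le2\bar p. \tag{7}$$

If $\bar r=0$, then every $r_i=0$, and the ratios with denominator $\bar r$ below are read as zero.

*Step 2. The information in one transition.* We have

$$|p_i(y)-\bar p(y)|\le2au(y)\{\chi_i(x)+\chi_i(y)+\beta(y)\}.$$

Since $\bar p\ge3u/4$ and $q(A_i)\le2a+\tau$, it follows that

$$\int\frac{(p_i-\bar p)^2}{\bar p}\le Ca^2\{\chi_i(x)+a+\tau\}. \tag{8}$$

To treat the repeat, put

$$r_i^0=r_0+\int e\chi_i,\qquad \xi_i=\int_Ge(\chi_i-a),\qquad \zeta_i=\xi_i^2/\bar r.$$

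Then $r_i^0-\bar r=\xi_i-\int_{G^c}e(1-\chi_i)$. The last integral is at most $\min(\bar r,a\tau)$, so

$$(r_i^0-\bar r)^2/\bar r\le2\zeta_i+2a\tau.$$

Also $0\le r_i^0-r_i\le3a\chi_i(x)$. If $x\notin A_i$ or $r_i\ge\bar r$, the same bound therefore holds for $(r_i-\bar r)^2/\bar r$. In the remaining case that ratio is at most $\bar r$, and it is also at most $2(r_i^0-\bar r)^2/\bar r+18a^2/\bar r$. We use the first estimate when $\bar r\le a$ and the second otherwise.

Kullback-Leibler divergence is at most chi-squared divergence. Together with (8), this bounds the divergence of the transition under $\pi_i$ from the reference transition by

$$C\{a^3+a\tau+\zeta_i+\chi_i(x)\kappa\},\qquad \kappa=a^2+\min(\bar r,a)\le2a. \tag{9}$$

We need two more estimates. The functions $\chi_i-a$ are orthogonal, with squared norms at most $a$. Bessel's inequality gives $\sum_i\xi_i^2\le a\int_Ge^2\le2a^2\int_Ge\le2a\bar r$. In addition, $\bar r\le r_i+a^2+a\tau$ when $x\notin A_i$. Hence

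$$\sum_i\zeta_i\le1,\qquad \kappa\le r_i+2a^2+\tau+2a\chi_i(x). \tag{10}$$

*Step 3. Summing over time.* Add a subscript $t$ to these quantities at step $t$. Let $Q$ be the law of the process that uses the given adaptation rule and the reference transitions. Let $L_t^i=dP_i/dQ$ for the first $t$ steps, and put

$$T_i=\min\{t:L_t^i>\sqrt N\},\qquad \omega_t(i)=N^{-1}L_t^i1\{t<T_i\}.$$

Then $\omega_t(i)\le N^{-1/2}\le1/n$ and $E_Q\sum_i\omega_t(i)\le1$. For nonnegative variables $X_i$ determined at time $t$,

$$\bar E\big[X_i1\{t<T_i\}\big]=E_Q\sum_i\omega_t(i)X_i. \tag{11}$$

Let $\rho_t$ be the average cost of step $t$, so that $\sum_{t<n}\rho_t=\bar R$. By (10) and (11), the first three terms in (9), restricted to $t<T_i$, have average at most $C(a^3+a\rho_t+1/n)$.

For the last term, take $t\ge1$. Let $F_t$ be the event that step $t-1$ is accepted and $Z_t\in G_{t-1}$. We have $\bar E1_{F_t^c}\le3\rho_{t-1}$, so $F_t^c$ contributes at most $6a\rho_{t-1}$. On $F_t$, (7) gives $\omega_t\le2\omega_{t-1}$. Writing $\chi_i=a+(\chi_i-a)$, the contribution of $F_t$ is at most

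$$2aE_Q\Big[1_{F_t}\kappa_t\sum_i\omega_{t-1}(i)\Big]+4aE_Q\Big[1_{F_t}\Big|\sum_i\omega_{t-1}(i)\{\chi_i(Z_t)-a\}\Big|\Big]. \tag{12}$$

Restricted to $F_t$, the conditional law of $Z_t$ has density at most two, under $Q$ and under every $P_i$. By orthogonality, the second term of (12) is at most

$$8aE_Q\Big(a\sum_i\omega_{t-1}(i)^2\Big)^{1/2}\le8\sqrt{a^3/n}\le4(a^3+1/n).$$

On $F_t$, (7) also gives $\omega_{t-1}(i)\le2L_t^i/N$. The first term of (12) is thus at most $4a\bar E[1_{F_t}\kappa_t]$. By (10) and $P_i(F_t,\,Z_t\in A_i)\le2a$, this is at most $4a(3\rho_t+6a^2)$.

At $t=0$ we simply use $\kappa_0\le2a$. The chain rule for Kullback-Leibler divergence now yields

$$\bar E\log L_{T_i\wedge n}^i\le C(1+na^3+a\bar R).$$

The negative part of the logarithm has expectation at most one, because $P_i(L_{T_i\wedge n}^i\le v)\le v$. Consequently, for an absolute constant $C_0\ge1$,

$$\tfrac12(\log N)\,\bar E1\{T_i\le n\}\le C_0(1+na^3+a\bar R). \tag{13}$$

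*Step 4. The choice of $a$.* Put $\gamma=1/(64C_0)$ and $a^3=\gamma(\log N)/n$. Then $a\le1/4$. Choose $n_0\ge4$ so that $2\gamma\log n_0\ge1$.

If $a\bar R\ge\gamma\log N$, then $\bar R\ge na^2$. Otherwise (13) gives $\bar E1\{T_i\le n\}\le1/4$. A given proposal is at distance less than $a^2/2$ from at most one $\pi_i$. By (11), for each $t<n$,

$$\bar E1\{\|q_t-\pi_i\|_1<a^2/2\}\le\tfrac14+\tfrac1n\le\tfrac12.$$

In both cases

$$\bar R\ge\frac{na^2}4=\frac{\gamma^{2/3}}4\,n^{1/3}(\log N)^{2/3}.\qquad∎$$

The remaining lower bounds use the arguments of Le Cam and Assouad (see Tsybakov 2009), together with the following coupling.

**Lemma 6.** *Let $\pi,\pi'$ satisfy (1), agree outside a set $B$, and have $\|\pi-\pi'\|_\infty\le\epsilon$. The runs of a candidate-based sampler under these targets can be coupled to agree for $n$ steps, except with probability at most*

$$C\epsilon\sum_{t<n}\big\{\Pr\nolimits_\pi(Z_t\in B)+\Pr\nolimits_\pi(Y_{t+1}\in B)\big\},$$

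*where $C$ depends only on $K$.*

**Proof.** While the runs agree, use the same auxiliary randomness, candidate and acceptance uniform. The two acceptance probabilities differ by at most $C\epsilon$. They are equal if neither the state nor the candidate lies in $B$. ∎

**Proof of the remaining lower bounds.** Take disjoint sets $B_1,\dots,B_m$ and functions $\phi_j$ supported on $B_j$, with $\int\phi_j=0$, $|\phi_j|\le1$ and $\|\phi_j\|_1=b/m$ for a fixed $b>0$. For $\sigma\in\{-1,1\}^m$ and $\epsilon\le1/2$, put

$$\pi_\sigma=1+\epsilon\sum_j\sigma_j\phi_j.$$

Couple the run under $\sigma$ with the run in which sign $j$ is reversed. Each state or candidate lies in at most one $B_j$. By Lemma 6, the probability of disagreement, averaged over $\sigma$ and $j$, is at most $C\epsilon n/m$. This is at most $1/2$ if $\epsilon\le c_0m/n$, for an absolute constant $c_0\le1/4$.

When the runs agree, their $L^1$ errors on $B_j$ sum to at least $2\epsilon b/m$ at every step. Averaging over $\sigma$ and summing over $j$ and $t$ gives an average cost of at least $n\epsilon b/2$.

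For $\mathcal F'$ in Theorem 1(b), take $m=\lfloor\log_2N\rfloor$ equal intervals and $\epsilon=c_0m/n$. The cost is then at least $c\log N$.

For Theorem 3, take $m=\lceil n^{1/(s+d)}\rceil^d$ equal cubes. Let the $\phi_j$ be rescaled copies of one smooth bump with integral zero, and put $\epsilon=cm^{-s/d}$. For small $c$, every $\pi_\sigma$ belongs to the class and $\epsilon\le c_0m/n$. The cost is then at least a constant times $n^{d/(s+d)}$.

For Theorem 2, join two parameters with different densities by a segment. The derivative of the density along the segment is nonzero at some point. A short subsegment, indexed by $u\in[0,1]$, therefore satisfies

$$c|u-v|\le\|\pi_u-\pi_v\|_1\le\|\pi_u-\pi_v\|_\infty\le C|u-v|.$$

Take $v=u+c'/(t+1)$ with $c'$ small. By Lemma 6 with $B=\mathcal Z$, the two runs choose the same $q_t$ with probability at least $1/2$. The triangle inequality gives

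$$\int_0^1E_u\|q_t-\pi_u\|_1\,du\ge\frac c{t+1}.$$

Summing over $t<n$ proves that $R_n^{\rm ca}(\mathcal F)\ge c\log n$. ∎
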